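# The Price of a Single Ellipsoid in Set-Membership Observers for Systems with Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a system into strongly observable and weakly unobservable parts has been found to improve ellipsoidal state estimates in simulations. We ask whether an observer that propagates one ellipsoid could do equally well. For every controllable linear time-invariant system with sampled outputs whose exact feasible sets stay bounded, we determine the least steady-state conservatism of such observers, up to a factor depending only on the state dimension. A constant forgetting factor is optimal in the same sense. We then let the sampling period $h$ tend to zero, assuming detectability, noise-free samples, a vector relative degree and no imaginary invariant zeros. The least conservatism has order $h^{-\alpha}$, where $\alpha$ is $1/2$ or one of $0,\ 1/3,\ 2/5,\ 3/7,\dots$, and we give $\alpha$ explicitly. For the same systems, a decomposed observer with two ellipsoids has bounded conservatism.

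## I. Introduction

A set-membership observer encloses all states that agree with the measurements and with a bound on the unknown input. The exact feasible set is expensive to store, so many observers replace it by an ellipsoid after every sample.

Jesse, Sun and Hwang [1] proposed to estimate the strongly observable and weakly unobservable subsystems separately and then fuse the two estimates. In their simulations this outperforms a leading single-ellipsoid algorithm. Their observer also uses the continuous output and smoothness of the input, and the competing algorithm has one particular parameter rule. It is therefore natural to ask: *given the same samples, is the decomposition necessary, and how much is lost without it?*

*Related works:* Recursive ellipsoidal observers go back to [2], [3]. Later work selects their parameters by trace, volume or Lyapunov criteria [4]–[6]. Boundedness of set estimates is studied in [1], [5]–[7], and [8] gives a recent comparison of implementations. The best time-invariant ellipsoid for a linear observer is found by Riccati equations and a scalar search in [9], [10], and such ellipsoids can be poor bounds on the peak gain [11]. These results do not say what an arbitrary time-varying choice of ellipsoids can achieve. Lower bounds for online ellipsoidal rounding are known for adversarial point streams [12], whereas our question concerns one fixed plant.

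*Contributions:* We measure an ellipsoid against the worst-case exact feasible set, in the least favorable direction and in steady state.

1. For controllable systems with bounded feasible sets, we characterize the least conservatism of all recursive ellipsoidal observers, up to a factor depending only on the dimension (Theorem 1). The lower bound allows arbitrary centers and shapes, and even knowledge of future outputs.
2. Under the further hypotheses listed in the abstract, we find the exact order of this conservatism as $h\to0$ (Theorem 2).
3. Under the same hypotheses, two ellipsoids suffice for bounded conservatism (Theorem 3).

Our single-ellipsoid observer is the classical constant-parameter filter of [2], [3]; the new point is its near-optimality. The lower bound uses the tension between binary trees and uniform convexity that is familiar from Banach space theory [13]. The two-ellipsoid design takes its decomposition and fusion step from [1].

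Section II formulates the problem, Section III constructs the observers, and Section IV analyzes them. Examples follow in Section V and conclusions in Section VI. The longer proofs are in the appendices.

## II. Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_S=\inf\{\lambda>0:x\in\lambda S\}$ for the gauge of a symmetric convex set $S$. An ellipsoid with center $\hat x$ and shape matrix $P\succeq0$ is the set $\{\hat x+P^{1/2}p:\|p\|\le1\}$. It may be flat.

Consider

$$\Sigma:\quad \dot x=Ax+Bw,\qquad y_k=Cx(t_k)+Dw(t_k),\qquad t_k=kh, \tag{1}$$

with $x\in\mathbb R^n$ and $y_k\in\mathbb R^{n_y}$.

**Assumption 1.** The pair $(A,B)$ is controllable. The input is measurable with $\|w(t)\|\le1$ for all $t$. The initial state lies in a known bounded set containing the origin.

An ellipsoidal input bound with constant shape and known center reduces to this form. Since the values $w(t_k)$ do not affect the state, (1) is equivalent to

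$$x(t_{k+1})\in\Phi x(t_k)+W,\qquad y_k\in Cx(t_k)+V.$$

Here $\Phi=e^{Ah}$, $V=\{Dp:\|p\|\le1\}$, and $W$ is the set reachable from the origin in time $h$. The set $W$ is compact, convex and symmetric, with nonempty interior.

A **recursive ellipsoidal observer** assigns to each output sequence ellipsoids $\mathcal E_k$ with centers $\hat x_k$. The ellipsoid $\mathcal E_0$ must contain every initial state compatible with $y_0$, and

$$\mathcal E_{k+1}\supseteq\{x\in\Phi\mathcal E_k+W:\ y_{k+1}-Cx\in V\}. \tag{2}$$

Nothing else is required. Condition (2) holds for any method that encloses a propagation step and a measurement step by ellipsoids.

To define a benchmark, let $\mathcal X=\{x:Cx\in\operatorname{span}V\}$. A *path* is a sequence $\xi=(\xi_0,\xi_1,\dots)$ in $\mathcal X$, where $\xi_j$ stands for the state $j$ samples ago. It is *finite* if it is eventually zero. The input size needed to produce it with zero outputs is measured by the seminorms

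$$\nu_j(\xi)=\max\{\|\xi_j-\Phi\xi_{j+1}\|_W,\ \|C\xi_j\|_V\}.$$

For $\gamma\in\mathbb R$, put

$$X(\gamma)=\operatorname{cl}\{\xi_0:\ \xi\text{ finite},\ \nu_j(\xi)\le e^{\gamma j}\text{ for all }j\},\qquad X=X(0).$$

These are symmetric convex neighborhoods of the origin in $\mathcal X$. Truncating a path at a distant index shows that

$$\nu_j(\xi)\le e^{\gamma j}\text{ for all }j\ \text{ and }\ \xi_j=o(e^{\gamma j})\quad\Longrightarrow\quad \xi_0\in X(\gamma). \tag{3}$$

**Assumption 2.** The set $X$ is bounded and is not $\{0\}$.

**Remark 1.** The set $X$ is the worst-case steady-state uncertainty of the exact observer. On zero outputs, the endpoint of each finite path with $\nu_j\le1$ is feasible at all late times. Conversely, half the difference of two trajectories with equal outputs has zero outputs, so it stays in a fixed multiple of $X$. Multiplying its $j$th sample by $j/k$, $0\le j\le k$, gives a finite path with all $\nu_j\le 1+O(1/k)$. Hence no exact feasible set is asymptotically wider than $X$ in any direction.

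The **conservatism** of an observer that returns ellipsoids is the infimum of all $\rho$ such that, for every output sequence,

$$\mathcal E_k-\hat x_k\subseteq\rho X\quad\text{for all sufficiently large }k.$$

Our objective is to determine the infimum $\rho^*$ of the conservatism over all recursive ellipsoidal observers. The answer involves two quantities that are defined without reference to ellipsoids:

$$\kappa(\gamma)=\sup_{x\in X(\gamma)}\|x\|_X,\qquad \sigma^2=\sup_{0<\beta\le1}\beta\,\kappa(-\beta)^2. \tag{4}$$

The function $\kappa$ is nondecreasing, $\kappa(0)=1$, and $0<\sigma\le1$. For $\gamma>0$, $\kappa(\gamma)$ is the loss caused by forgetting old constraints at rate $\gamma$ per sample, and it may be infinite. The number $\sigma^2$ measures how quickly the input can create fresh uncertainty without being seen.

## III. Observer Design

We first give the single-ellipsoid observer. We then decompose the system and add a second ellipsoid for its strongly observable part.

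### A. One Ellipsoid with a Constant Forgetting Factor

By John's theorem [14], there is a Euclidean norm $|\cdot|_W$ with $|\cdot|_W\le\|\cdot\|_W\le\sqrt n\,|\cdot|_W$. Define

$$q(x',x;y)=\tfrac12\big(|x-\Phi x'|_W^2+\|y-Cx\|_V^2\big),\qquad q_j(\xi)=q(\xi_{j+1},\xi_j;0).$$

Admissible transitions have $q\le1$, and all paths satisfy $\nu_j^2\le2nq_j$.

Fix $\gamma\in(0,1]$ and $\theta=e^{-\gamma}$. For $x\in\mathcal X$, let

$$Q(x)=\inf\Big\{(1-\theta)\sum_{j\ge0}\theta^jq_j(\xi):\ \xi\text{ finite},\ \xi_0=x\Big\}.$$

This is a decreasing limit of quadratic forms, hence a quadratic form. It satisfies the Riccati equation

$$Q(x)=\inf_{x'\in\mathcal X}\big[\theta Q(x')+(1-\theta)q(x',x;0)\big]. \tag{5}$$

Let $\mathcal X_k=\{x:y_k-Cx\in\operatorname{span}V\}$, a translate of $\mathcal X$. The observer is

$$\begin{aligned}
f_k(x)&=\min_{x'\in\mathcal X_k}\big[\theta Q(x'-\hat x_k)+(1-\theta)q(x',x;y_{k+1})\big],\\
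\hat x_{k+1}&=\arg\min_{x\in\mathcal X_{k+1}}f_k(x),\qquad s_{k+1}=\theta s_k+1-\theta,\\
\mathcal E_k&=\{x\in\mathcal X_k:\ Q(x-\hat x_k)\le s_k\}.
\end{aligned} \tag{6}$$

We take $\hat x_0\in\mathcal X_0$ and $s_0$ large enough to cover the compatible initial states. The center obeys a linear recursion with constant gains, and $s_k\to1$.

**Proposition 1.** *Under Assumptions 1 and 2, if $\kappa(\gamma)<\infty$, then $Q$ is positive definite and (6) is a recursive ellipsoidal observer.*

*Proof.* If $Q(x)<\epsilon^2$, then $x$ is the endpoint of a finite path with $\nu_j\le\epsilon\sqrt{2n/(1-\theta)}\,e^{\gamma j/2}$. Thus $\|x\|_X\le\epsilon\sqrt{2n/(1-\theta)}\,\kappa(\gamma)$, which proves definiteness.

By (5), $f_k$ is a nonnegative quadratic polynomial on $\mathcal X_{k+1}$ with quadratic part $Q$. Hence $Q(x-\hat x_{k+1})\le f_k(x)$. Every $x$ on the right side of (2) has $f_k(x)\le s_{k+1}$. ∎

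### B. System Decomposition

Let $c_i$ be the rows of $C$. The next assumption is used for the decomposed observer and for fast sampling. Theorem 1 does not need it.

**Assumption 3.** We have $D=0$ and $n>n_y$. The pair $(A,C)$ is detectable, and no invariant zero lies on the imaginary axis. The system has a vector relative degree $(r_1,\dots,r_{n_y})$: that is, $c_iA^jB=0$ for $j<r_i-1$, and $\Gamma=\operatorname{col}(c_iA^{r_i-1}B)$ has full row rank.

Write $y_i(t)=c_ix(t)$ for the components of the unsampled output $y(t)$. Put $\eta_{ij}=y_i^{(j)}=c_iA^jx$ for $0\le j<r_i$. Let $F=\operatorname{col}(c_iA^{r_i})$, and let the columns of $N$ be an orthonormal basis of $\ker\Gamma$. We change the input variables by

$$u=Fx+\Gamma w,\qquad v=N^Tw,\qquad\text{so that}\qquad w=\Gamma^\dagger(u-Fx)+Nv. \tag{7}$$

**Lemma 1 (System Decomposition).** *Under Assumption 3, there are coordinates $(\eta,z)$, with $z=(z_a,z_s)$, in which*

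$$\Sigma_1:\ y_i^{(r_i)}=u_i,\qquad
\Sigma_2:\ \begin{cases}\dot z_a=Z_az_a+Z_{as}z_s+G_ay+H_av,\\ \dot z_s=Z_sz_s+G_sy.\end{cases} \tag{8}$$

*The eigenvalues of $Z_s$ are the invariant zeros in the open left half-plane, and $-(Z_a+H_aK_a)$ is Hurwitz for some $K_a$.*

*Proof.* This is the standard normal form. The rows defining $\eta$ are independent [15, Ch. 5], and we complete them to coordinates $(\eta,z)$. By (7), $\dot z$ is linear in $z$, $v$ and the $y_i^{(j)}$ with $j\le r_i$.

A term $p\,y_i^{(j)}$ with $j\ge1$ is removed by replacing $z$ with $z-p\,y_i^{(j-1)}$. The only other coefficient that changes is that of $y_i^{(j-1)}$. Doing this for $j=r_i,\dots,1$ gives $\dot z=Zz+Gy+Hv$.

The invariant zeros are the uncontrollable eigenvalues of $(Z,H)$. Choose $\{z_s=0\}$ to be the sum of the reachable subspace of $(Z,H)$ and the spectral subspace of $Z$ for the open right half-plane. Pole placement gives $K_a$. ∎

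The subsystem $\Sigma_1$ is strongly observable, and $\{\eta=0\}$ is the weakly unobservable subspace.

### C. A Second Ellipsoid and Fusion

Scale $\Sigma_1$ by $\chi_{ij}=h^{j-r_i}\eta_{ij}$. In the time variable $t/h$ it becomes $\chi'=A_1\chi+B_1u$, a set of integrator chains whose matrices do not depend on $h$. The vector $C_1\chi=\operatorname{col}(h^{-r_i}y_i)$ is measured at each sample.

The pair $(e^{A_1},C_1e^{A_1})$ is observable. Choose $L_1$ and a Euclidean norm $|\cdot|_1$ in which $(I-L_1C_1)e^{A_1}$ has norm $a_1<1$. Let $b_1$ bound the norms of $(I-L_1C_1)e^{A_1s}B_1$, $0\le s\le1$, from $\|\cdot\|$ to $|\cdot|_1$. These choices are independent of $h$.

Observer (6) supplies an estimate of $u$. With $R_Q=\max\{\|x\|:Q(x)\le1\}$, we have on $[t_k,t_{k+1}]$

$$\|u(t)-Fe^{A(t-t_k)}\hat x_k\|\le\bar u_k:=\|F\|e^{\|A\|h}\big(R_Q\sqrt{s_k}+h\|B\|\big)+\|\Gamma\|. \tag{9}$$

Starting from a valid bound $|\chi(0)-\hat\chi_0|_1\le\epsilon_0$, we run

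$$\begin{aligned}
\hat\chi_{k+1}&=(I-L_1C_1)\Big[e^{A_1}\hat\chi_k+\int_0^1e^{A_1(1-s)}B_1Fe^{Ash}\hat x_k\,ds\Big]+L_1C_1\chi(t_{k+1}),\\
\epsilon_{k+1}&=a_1\epsilon_k+b_1\bar u_k.
\end{aligned} \tag{10}$$

> **Algorithm 1 (Two-Ellipsoid Observer).** At each sample:
> 1. Update (6) and (10).
> 2. Intersect $\{\eta:|\chi-\hat\chi_k|_1\le\epsilon_k\}$ with $\{\eta:\eta_{i0}=y_i(t_k)\text{ for all }i\}$. Call the resulting shape matrix $P_{1,k}$.
> 3. Project $\mathcal E_k$ onto the $z$ coordinates. Call the resulting shape matrix $P_{2,k}$.
> 4. Return the ellipsoid in $(\eta,z)$ with the two centers stacked and shape matrix $\operatorname{diag}(2P_{1,k},2P_{2,k})$. Do not feed it back into step 1.

**Proposition 2.** *Under Assumptions 1–3, if $\kappa(\gamma)<\infty$, then the ellipsoid returned by Algorithm 1 contains the state at every sample.*

*Proof.* Subtracting (10) from the scaled dynamics and using (9) gives $|\chi(t_k)-\hat\chi_k|_1\le\epsilon_k$ by induction. Steps 2 and 3 therefore enclose $\eta$ and $z$. Step 4 encloses the product of these two sets, as in [1, Theorem 1]. ∎

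## IV. Performance Analysis

### A. The Best Recursive Ellipsoid

The lower bound starts from the fact that the midpoint of a chord lies well inside an ellipsoid.

**Lemma 2.** *Let the ellipsoid $\mathcal E$ have center $\hat x$ and contain the origin, and let $|\cdot|$ be the gauge of $\mathcal E-\hat x$. If $x\pm d\in\mathcal E$ and $1\le\lambda\le1+|d|^2/4$, then $\lambda x\in\mathcal E$.*

*Proof.* The parallelogram law gives $|x-\hat x|\le\sqrt{1-|d|^2}\le1-|d|^2/2$. Also $|x|\le|x-\hat x|+|\hat x|\le2$. Hence $|\lambda x-\hat x|\le1-|d|^2/2+2(\lambda-1)\le1$. ∎

Unseen inputs keep producing such chords. The resulting dilations accumulate and force the observer to forget.

**Lemma 3 (Forced Forgetting).** *Under Assumptions 1 and 2, suppose a recursive ellipsoidal observer has conservatism less than $\rho$. Then $\rho\ge1$, and*

$$\kappa(\gamma)\le4\rho\qquad\text{whenever}\qquad 0<\gamma<\frac{\sigma^2}{256\rho^2}.$$

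*Proof.* See Appendix A. ∎

For the converse, we separate the time scales within the ellipsoid of (6). Let $\Lambda_n=80\sqrt n\,(10n)^{n+1}$.

**Lemma 4.** *Under the hypotheses of Proposition 1, every $x$ with $Q(x)\le1$ is a sum of at most $n$ vectors. Each of them lies in $\Lambda_nX(\gamma)$, or in $\Lambda_n\sqrt{\beta/\gamma}\,X(-\beta)$ for some $\beta\in[\gamma,1]$.*

*Proof.* See Appendix B. ∎

**Theorem 1 (Least Conservatism of One Ellipsoid).** *Under Assumptions 1 and 2, define*

$$\Theta=\inf_{0<\gamma\le1}\max\Big\{\kappa(\gamma),\ \frac{\sigma}{\sqrt\gamma}\Big\}. \tag{11}$$

*Then $\Theta/17\le\rho^*\le n\Lambda_n\Theta$. The upper bound already holds for the infimum over the constant-gain observers (6).*

*Proof.* For $\rho>\rho^*$, apply Lemma 3 with $\gamma=\sigma^2/(17\rho)^2$. This gives $\Theta\le\max\{4\rho,17\rho\}$.

Conversely, (4) gives $\sqrt\beta\,X(-\beta)\subseteq\sigma X$. By Lemma 4, whenever $\kappa(\gamma)<\infty$,

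$$\{Q\le1\}\subseteq n\Lambda_n\max\{\kappa(\gamma),\sigma/\sqrt\gamma\}\,X.$$

Proposition 1 and $s_k\to1$ complete the proof. ∎

**Remark 2.** Online tuning, minimum-volume enclosures and preview of the outputs can therefore improve on the best constant forgetting factor by at most $17n\Lambda_n$. This factor is large and has not been optimized, but it is independent of $A,B,C,D$ and $h$.

### B. Fast Sampling

We now fix a system satisfying Assumptions 1 and 3 and take $h$ sufficiently small. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the system. For sets, $S\lesssim S'$ means that $S$ lies in such a constant multiple of $S'$.

Let $G_{s,i}$ be the $i$th column of $G_s$, and let $\mathcal R_i$ be the reachable subspace of $(Z_s,G_{s,i})$. Define

$$\begin{aligned}
\mathcal B_1&=\{\eta:\ \eta_{i0}=0,\ |\eta_{ij}|\le h^{r_i-j}\},\\
\mathcal B_2&=\{z_a:\|z_a\|\le1\}\times\sum_ih^{r_i}\{p\in\mathcal R_i:\|p\|\le1\}.
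\end{aligned}$$

The powers in $\mathcal B_1$ are the familiar accuracies of sampled differentiation [16].

**Lemma 5.** *There is $g_0>0$, independent of $h$, such that:*

1. *$X(g_0h)\lesssim\mathcal B_1\times\mathcal B_2\lesssim X$. In particular, Assumption 2 holds and $\kappa(g_0h)\lesssim1$.*
2. *$X(-bh)\lesssim\mathcal B_1\times\min\{1,1/b\}\,\mathcal B_2$ for $0<b\le1/h$.*
3. *If some $r_i\ge2$, then $\sigma\asymp1$. If all $r_i=1$, then $\sigma^2\lesssim h$.*

*Proof.* See Appendix C. ∎

The cost of faster forgetting depends on one further integer. Let $m\ge0$ be the least integer such that

$$\text{the rows }c_iA^j,\quad 1\le i\le n_y,\quad 0\le j<r_i+m,\quad\text{have rank }n,$$

and put $m=\infty$ if $(A,C)$ is unobservable. Thus $m$ counts the extra output derivatives needed to see $\Sigma_2$ when the input is switched off. It is zero exactly when $\Sigma$ is strongly observable. For a minimal single-input single-output system, it is the number of zeros. We call an invariant zero *stable* if its real part is negative.

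**Lemma 6.** *There is $g_1\ge1$, independent of $h$, such that for $g_1\le g\le1/h$:*

1. *If there is a stable zero or $m=\infty$, then $\kappa(gh)\gtrsim1/h$.*
2. *If there is no stable zero and $m<\infty$, then $\kappa(gh)\asymp1+g^{m-1}$.*

*Proof.* See Appendix D. ∎

**Theorem 2 (Price of One Ellipsoid).** *Under Assumptions 1 and 3, $\rho^*\asymp h^{-\alpha}$ as $h\to0$. If all $r_i=1$, or if $m=0$, then $\alpha=0$. Otherwise,*

$$\alpha=\begin{cases}\dfrac12,&\text{if there is a stable invariant zero or }m=\infty,\\[2mm] \dfrac{m-1}{2m-1},&\text{if there is no stable invariant zero and }m<\infty.\end{cases}$$

*Proof.* By Theorem 1, it suffices to estimate $\Theta$, which is at least one. If all $r_i=1$, take $\gamma=g_0h$ in (11) and apply Lemma 5. Otherwise $\sigma\asymp1$, so

$$\Theta\asymp\inf_{0<g\le1/h}\max\{\kappa(gh),\ (gh)^{-1/2}\}. \tag{12}$$

If $m=0$, there are no zeros, and $g=1/h$ gives $\Theta\lesssim1$ by Lemma 6.

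Suppose there is a stable zero or $m=\infty$. Then $g=g_0$ gives $\Theta\lesssim h^{-1/2}$. For $g\le g_1$ the second term in (12) is $\gtrsim h^{-1/2}$, and for $g\ge g_1$ the first is $\gtrsim1/h$.

In the remaining case, both terms have order $h^{-(m-1)/(2m-1)}$ at $g=h^{-1/(2m-1)}$. The first is nondecreasing in $g$ and the second is decreasing, so no other $g$ gives a smaller order. ∎

The loss arises because $\Sigma_1$ calls for a memory of a few samples, while $\Sigma_2$ may call for a memory of about $1/h$ samples. Giving each its own ellipsoid removes the conflict.

**Theorem 3 (Two Ellipsoids Suffice).** *Under Assumptions 1 and 3, Algorithm 1 with $\gamma=g_0h$ has conservatism bounded independently of $h$, for all sufficiently small $h$.*

*Proof.* Apply Lemma 4 with $\beta=bh$, where $g_0\le b\le1/h$. We have $\sqrt b\le h^{-1/2}$ and $\sqrt b\min\{1,1/b\}\le1$. Lemma 5 therefore gives

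$$\{Q\le1\}\lesssim h^{-1/2}\mathcal B_1\times\mathcal B_2.$$

Since $\mathcal B_1$ has radius $O(h)$, it follows that $R_Q\lesssim1$. By (9) and (10), $\epsilon_k\lesssim1$ for all large $k$.

For such $k$, the ellipsoids of steps 2 and 3, translated to the origin, are $\lesssim\mathcal B_1$ and $\lesssim\mathcal B_2$, respectively. The translated fused ellipsoid lies in $\sqrt2$ times their product. By Lemma 5 it is $\lesssim X$. ∎

**Remark 3.** Algorithm 1 returns a single ellipsoid, so the loss in Theorem 2 comes from propagating one ellipsoid, rather than from reporting one. If the algorithm were restarted from its fused estimate at each sample, it would satisfy (2) and be subject to the same lower bound.

## V. Illustrative Examples

### A. Example 1: Effect of the Zeros

For minimal realizations of the following plants, all of relative degree two, Theorem 2 gives:

| Transfer function | Order of $\rho^*$ |
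|---|---|
| $(s-2)/(s+1)^3$ | $1$ |
| $(s-2)^2/(s+1)^4$ | $h^{-1/3}$ |
| $(s-2)^3/(s+1)^5$ | $h^{-2/5}$ |
| $(s+2)/(s+1)^3$ | $h^{-1/2}$ |

Algorithm 1 has bounded conservatism in every row. The minimum-phase plant has the largest relative loss, because its exact observer gains the most from a long memory.

The unstable plant in Example 2 of [1] satisfies our assumptions with $r_1=1$. It therefore admits a single-ellipsoid observer of bounded conservatism for small $h$. In that regime, divergence of the kind reported there is not forced by the use of one ellipsoid.

### B. Example 2: Imaginary Zeros

The restriction on zeros cannot be removed from Theorem 2. For $r\ge2$, consider

$$\dot z_1=z_2,\qquad\dot z_2=y,\qquad y^{(r)}=z_1+w,$$

a minimal realization of $s^2/(s^{r+2}-1)$.

The state bound in Appendix C uses only detectability and the relative degree. Applied with $g_0=0$, it shows that admissible trajectories from rest with zero samples have $\|x\|\lesssim1$, $|y|\lesssim h^r$ and $|\dot y|\lesssim h^{r-1}$. The argument for $\sigma\gtrsim1$ also applies. Since $\ddot z_1=y$, Taylor's formula on $[-h^{-r/2},0]$ gives $|z_2|\lesssim h^{r/2}$ on $X$.

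For $0<g\le1/h$, the trajectory $y=0$, $z_1=gt$, $z_2=g$ has $|w(t)|\le e^{g|t|}$. By (3), $\kappa(gh)\gtrsim gh^{-r/2}$. Theorem 1 now yields

$$\rho^*\gtrsim\inf_{g>0}\max\{gh^{-r/2},(gh)^{-1/2}\}=h^{-(r+2)/6}.$$

The exponent exceeds $1/2$ and is unbounded in $r$.

## VI. Conclusion

A recursive ellipsoid must forget at a rate set by how quickly unseen inputs create uncertainty. Balancing that rate against the cost of forgetting determines the least conservatism up to a dimensional factor. Under Assumptions 1 and 3, this gives sharp fast-sampling exponents and identifies exactly when one ellipsoid loses an unbounded factor against the decomposed observer. Theorem 1 also covers noisy samples, imaginary zeros and systems without a vector relative degree, but we have not determined the exponents in those cases.

## Appendix A: Proof of Lemma 3

Take all outputs to be zero. By (2), $0\in\mathcal E_k$ for every $k$, and for $k\ge L$,

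$$\xi_L\in\mathcal E_{k-L}\ \text{ and }\ \nu_j(\xi)\le1\text{ for }j<L\quad\Longrightarrow\quad\xi_0\in\mathcal E_k. \tag{13}$$

Choose $k_0$ such that $\mathcal E_k-\hat x_k\subseteq\rho X$ for $k\ge k_0$. For these $k$,

$$\pm x\in\mathcal E_k\quad\Longrightarrow\quad\|x\|_X\le\rho. \tag{14}$$

Applying (13) and (14) to finite paths with $\nu_j\le1$ gives $\rho\ge1$.

By the definition of $\sigma$, there are $\beta\in(0,1]$ and a finite path $\omega$ with

$$\nu_j(\omega)\le e^{-\beta j},\qquad b:=\|\omega_0\|_X\le1,\qquad\gamma\le\frac{\beta b^2}{256\rho^2}.$$

Put $L=\lceil1/\beta\rceil\le2/\beta$ and $\lambda=e^{\gamma L}$. Then

$$\lambda\le1+2\gamma L\le1+\frac{b^2}{64\rho^2}. \tag{15}$$

Fix $J\ge k_0$ such that $\omega_j=0$ for $j\ge J$.

*Claim.* Let $i\ge0$ and $k\ge J+iL$. Suppose the paths $\xi,\zeta$ satisfy

$$\nu_j(\xi)\le\tfrac14e^{\gamma j},\qquad\nu_j(\zeta)\le\tfrac14e^{-\beta j}\qquad\text{for all }j,$$

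with $\xi_j=0$ for $j\ge iL$ and $\zeta_j=0$ for $j\ge J$. Then $\xi_0+\zeta_0\in\mathcal E_k$.

For $i=0$ we have $\xi=0$, and the claim follows from (13) with $J$ in place of $L$. For $i\ge1$, consider the two paths

$$\pi^\pm=(\xi+\zeta)/\lambda\pm\omega/4.$$

Their shifts by $L$ are the sums of the paths

$$\xi'_j=\xi_{L+j}/\lambda,\qquad\zeta'_j=\zeta_{L+j}/\lambda\pm\omega_{L+j}/4.$$

These satisfy

$$\nu_j(\xi')\le\tfrac14e^{\gamma j},\qquad\nu_j(\zeta')\le\tfrac12e^{-\beta L}e^{-\beta j}\le\tfrac14e^{-\beta j},$$

and they vanish as required for $i-1$. By induction, $\pi^\pm_L\in\mathcal E_{k-L}$. Since $\nu_j(\pi^\pm)\le3/4$ for $j<L$, (13) gives

$$(\xi_0+\zeta_0)/\lambda\pm\omega_0/4\in\mathcal E_k.$$

The gauge of $\omega_0/4$ with respect to $\mathcal E_k-\hat x_k$ is at least $b/(4\rho)$. Lemma 2 and (15) give $\xi_0+\zeta_0\in\mathcal E_k$, proving the claim.

Finally, apply the claim to $\pm\xi$ with $\zeta=0$. By (14), $\tfrac14X(\gamma)\subseteq\rho X$. ∎

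## Appendix B: Proof of Lemma 4

Give $\mathcal X$ the norm $|x|=Q(x)^{1/2}$. The minimizer in (5) is $x'=Mx$ for a linear map $M$. With $K=\sqrt\theta\,M$, equation (5) reads

$$|x|^2-|Kx|^2=(1-\theta)\,q(Mx,x;0). \tag{16}$$

Thus $K$ is a contraction. For an eigenvalue $\mu$ of $K$, put $\delta(\mu)=1-|\mu|^2\in[0,1]$.

*Step 1: slow subspaces.* On an invariant subspace where every $\delta(\mu)\le\delta$,

$$|Kp|^2\ge(1-n\delta)|p|^2. \tag{17}$$

Indeed, the singular values of the restriction are at most one. The square of the smallest is therefore at least the squared determinant, which is $\prod|\mu|^2\ge1-n\delta$.

*Step 2: fast subspaces.* On an invariant subspace where every $\delta(\mu)\ge\delta$, with $0<\delta\le1$,

$$|K^Jp|\le|p|/4,\qquad J=\lceil64n/\delta\rceil\le65n/\delta. \tag{18}$$

We use the Blaschke-factor identity underlying Takenaka–Malmquist expansions. Complexify the subspace. For one of its eigenvalues $\mu$, put $\tilde p=(I-\bar\mu K)^{-1}p$ and $p'=(K-\mu I)\tilde p$. Expanding shows that every Hermitian form $\mathcal H$ satisfies

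$$\mathcal H(p)-\mathcal H(p')=\delta(\mu)\big(\mathcal H(\tilde p)-\mathcal H(K\tilde p)\big).$$

Taking $\mathcal H=|\cdot|^2$ gives $|p'|\le|p|$. Taking $\mathcal H=S$, where $S(p)=\sum_{j\ge0}|K^jp|^2$, gives

$$S(p)-S(p')=\delta(\mu)|\tilde p|^2\le\frac{\delta(\mu)|p|^2}{(1-|\mu|)^2}\le\frac{4|p|^2}{\delta}.$$

Repeat this for all eigenvalues of the restriction, with multiplicity. The last vector is zero by the Cayley–Hamilton theorem. Hence $J|K^Jp|^2\le S(p)\le4n|p|^2/\delta$, which proves (18).

*Step 3: separating the scales.* Let $R=100n^2$. List the distinct values of $\delta(\mu)$ in increasing order. Cut the list between consecutive values $\delta'<\delta$ whenever $\delta'\le\delta/R$.

For one cut, write $x=x_S+x_F$, where $x_S$ and $x_F$ lie in the real spectral subspaces below and above it. With $J$ as in (18), inequality (17) gives

$$|K^Jx_S|^2\ge(1-65n^2/R)|x_S|^2\ge|x_S|^2/4.$$

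Since $|x|\le1$,

$$1\ge|K^Jx|\ge|x_S|/2-(1+|x_S|)/4,$$

so $|x_S|\le5$. The spectral component $p$ of $x$ belonging to a group of the list is a difference of two vectors, each equal to $0$, $x$ or some $x_S$. Thus $|p|\le10$. There are at most $n$ groups.

*Step 4: converting components to paths.* Let $\delta$ be the least value in the group of $p$, and put $\beta=\delta/(100n)$. Every value in that group is at most $R^n\delta$, including when $\delta=0$.

Consider the path $\xi_j=M^jp=e^{\gamma j/2}K^jp$. By (16), (17) and $1-\theta\ge\gamma/2$,

$$\nu_j(\xi)^2\le2n\,q_j(\xi)\le4nR^{n+1}\,\frac\beta\gamma\,|\xi_j|^2. \tag{19}$$

If $\beta<\gamma$, use $|\xi_j|\le10e^{\gamma j/2}$. Then (19) and (3) give $p\in\Lambda_nX(\gamma)$.

If $\beta\ge\gamma$, inequality (18) gives $|K^jp|\le40\cdot4^{-j/J}\le40e^{-2\beta j}$, because $(\ln4)/65>1/50$. Hence $|\xi_j|\le40e^{-3\beta j/2}$. Now (19) and (3) give $p\in\Lambda_n\sqrt{\beta/\gamma}\,X(-\beta)$. ∎

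## Appendix C: Proof of Lemma 5

Call a trajectory on $(-\infty,0]$ *silent* if $y(-jh)=0$ for all $j\ge0$. Paths are the samples of silent trajectories, and finite paths come from trajectories that start at rest. For $|g|h\le1$, the bound $\nu_j\le e^{ghj}$ corresponds, within a factor $e$, to $\|w(t)\|\le e^{g|t|}$.

For a silent trajectory, $y_i$ has at least $r_i$ zeros in $[t-r_ih,t]$. Rolle's theorem and integration give

$$|y_i^{(j)}(t)|\lesssim h^{r_i-j}\sup_{[t-nh,t]}|u_i|,\qquad 0\le j<r_i. \tag{20}$$

For a trajectory starting at rest, we also have

$$z_s(0)=\sum_i\int_{-\infty}^0e^{-Z_st}G_{s,i}\,y_i(t)\,dt, \tag{21}$$

and the $i$th term lies in $\mathcal R_i$.

*Outer bound in part 1.* Choose $L_0$ and $g_0>0$ such that $A-L_0C+g_0I$ and $Z_s+g_0I$ are Hurwitz. Take a silent trajectory from rest with $\|w(t)\|\le e^{g_0|t|}$, and put $S=\sup_{t\le0}e^{g_0t}\|x(t)\|<\infty$.

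By (7) and (20), $\|y(t)\|\lesssim h(1+S)e^{g_0|t|}$. The equation

$$\dot x=(A-L_0C)x+L_0y+Bw$$

then gives $S\lesssim1+h(1+S)$. Hence $S\lesssim1$ for small $h$. Equations (20) and (21) now give $X(g_0h)\lesssim\mathcal B_1\times\mathcal B_2$.

*Inner bound in part 1.* Prescribe a smooth output that is supported in $[-1,0]$, vanishes at the samples, and has $|y_i^{(j)}|\lesssim1$ for $j\le r_i$. Solve for $z_s$ forward from rest. Set $v=K_az_a$ and solve for $z_a$ backward from a prescribed value with $\|z_a(0)\|\le1$.

By Lemma 1 and (7), the state and input are uniformly bounded and tend to zero as $t\to-\infty$. Thus (3) gives $\|x(0)\|_X\lesssim1$. We use this construction three times.

(a) Taking $y=0$ gives every point $(0,z_a,0)$ with $\|z_a\|\le1$.

(b) Let $\varphi$ be smooth and supported in $(0,1)$, with integral one. For $p\in\mathcal R_i$ with $\|p\|\le1$, take

$$y_i(t)=h^{r_i}\sum_{l=1}^{\lfloor1/h\rfloor}\big(G_{s,i}^Te^{Z_s^Tlh}p\big)\,\varphi(t/h+l).$$

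Set the other outputs and $z_a(0)$ to zero. The endpoint is $(0,0,h^{r_i}\Pi_hp)$, where $\Pi_h$ maps $\mathcal R_i$ linearly into itself. As $h\to0$, (21) shows that $\Pi_h$ converges to the restriction of the Gramian

$$\int_0^1e^{Z_st}G_{s,i}G_{s,i}^Te^{Z_s^Tt}\,dt.$$

This restriction is invertible, so $\Pi_h^{-1}$ is uniformly bounded. Together with (a), we obtain $\{0\}\times\mathcal B_2\lesssim X$.

(c) For $1\le j<r_i$, choose a smooth $\psi$ that equals $t^j/j!$ near zero and vanishes for $t\le-1/2$. Take $y_i(t)=h^{r_i}\psi(t/h)$, and set the other outputs and $z_a(0)$ to zero. The only nonzero entry of $\eta(0)$ is $\eta_{ij}=h^{r_i-j}$. By (21), $z(0)$ lies in a constant multiple of $\mathcal B_2$. Subtracting it by means of (b) gives $\mathcal B_1\times\{0\}\lesssim X$.

*Part 2.* For $b\le2\|A\|+1$, the claim follows from part 1. For larger $b$, take a silent trajectory from rest with $\|w(t)\|\lesssim e^{bt}$. Variation of constants gives $\|x(t)\|\lesssim e^{bt}/b$, which bounds $z_a(0)$. By (20), $|y_i^{(j)}(t)|\lesssim h^{r_i-j}e^{bt}$. This bounds $\eta(0)$ and shows that the $i$th term of (21) has norm $\lesssim h^{r_i}/b$.

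*Part 3.* If $r_i\ge2$, use the output in (c) with $j=1$, but start the whole system from rest at time $-h$ with $v=0$. The input is uniformly bounded, and the resulting path has only one nonzero term. That term has $\eta_{i1}=h^{r_i-1}$, so its gauge in $X$ is $\gtrsim1$ by the outer bound. Hence $\sigma\ge\kappa(-1)\gtrsim1$.

If all $r_i=1$, then $\mathcal B_1=\{0\}$. Parts 1 and 2 give $\kappa(-bh)\lesssim\min\{1,1/b\}$, so $\sigma^2\lesssim h$. ∎

## Appendix D: Proof of Lemma 6

Let $A_0=A-B\Gamma^\dagger F$. If $x$ has $\eta=0$, then $e^{A_0t}x$ is a trajectory with $y\equiv0$ and input

$$w(t)=-\Gamma^\dagger Fe^{A_0t}x. \tag{22}$$

Take $g_1\ge2\|A\|+2\|A_0\|+1$.

*Part 1.* If $m=\infty$, every free trajectory in the unobservable subspace is silent, uses zero input and is $o(e^{g|t|})$. By (3), $\kappa(gh)=\infty$.

If there is a stable zero, fix $x$ with $\eta=0$ and $z_s\ne0$. By (22) and (3), a fixed positive multiple of $x$ lies in $X(gh)$. Lemma 5 gives $\|z_s\|\lesssim h$ on $X$, so $\kappa(gh)\gtrsim1/h$.

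*Lower bound in part 2.* Since $\kappa(gh)\ge1$, we may assume $m\ge1$. By minimality of $m$, there is a unit vector $x$ with $c_iA^jx=0$ for all $i$ and all $j<r_i+m-1$. It has $\eta=0$ and $FA^jx=0$ for $j<m-1$.

Induction gives $A_0^jx=A^jx$ for $j\le m-1$. Hence $FA_0^jx=0$ for $j<m-1$, and (22) satisfies

$$\|w(t)\|\lesssim|t|^{m-1}e^{\|A_0\||t|}\lesssim g^{1-m}e^{g|t|}.$$

By (3), a fixed positive multiple of $g^{m-1}x$ lies in $X(gh)$. Since $X$ is uniformly bounded, $\kappa(gh)\gtrsim g^{m-1}$.

*Upper bound in part 2.* Take a silent trajectory with $\|w(t)\|\le e^{g|t|}$ and endpoint $x$. Put $\tau=h\lfloor1/(gh)\rfloor\in[1/(2g),1/g]$. Since $c_ie^{As}B=O(|s|^{r_i-1})$, we have for $-(r_i+m)\tau\le t\le0$

$$y_i(t)=\sum_{j<r_i+m}c_iA^jx\,\frac{t^j}{j!}+O\big(\tau^{r_i}+\tau^{r_i+m}\|x\|\big).$$

The left side vanishes at $t=-l\tau$ for $l=0,\dots,r_i+m-1$. Inverting a fixed Vandermonde matrix gives, for $j<r_i+m$,

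$$|c_iA^jx|\lesssim\tau^{r_i-j}+\tau^{r_i+m-j}\|x\|\le\tau^{1-m}+\tau\|x\|.$$

These rows have rank $n$. After increasing $g_1$, the last term can be absorbed, so $\|x\|\lesssim g^{m-1}$.

It follows that $\|u(t)\|\lesssim1+g^{m-1}$ on $[-nh,0]$, and (20) bounds $\eta(0)$. There is no $z_s$ coordinate in this case. Therefore

$$X(gh)\lesssim(1+g^{m-1})(\mathcal B_1\times\mathcal B_2)\lesssim(1+g^{m-1})X.\qquad∎$$
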